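\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\bmu}{\bar\mu}
\newcommand{\tf}{\tilde f}
\newcommand{\tF}{\tilde F}
\newcommand{\tth}{\tilde h}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}

\title{Stationarity at Logarithmic Cost in the Smoothing Parameter:
An Optimal Continuation Method for Convex Nonsmooth Composite
Multiobjective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothing methods for convex nonsmooth composite multiobjective problems stop
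when a residual is below $\eps$ and the smoothing parameter is below $\bmu$.
Since the curvature grows like $1/\bmu$, the standard bound on the cost of
this test is $O(\eps^{-1}\bmu^{-1/2})$. We show that the optimal cost is
$\Theta(\eps^{-1}\log(1/\bmu))$ for smoothings that are jointly convex in the
variable and the parameter. This class contains the Nesterov, Moreau,
log-sum-exp and convolution smoothings. No error bound, strong convexity or
compactness is assumed. The proof rests on a monotonicity formula that makes
the errors of successive smoothing levels telescope. The method uses
nonmonotone backtracking and increases none of the smoothed objectives. Under
the usual smoothing axioms alone, the same method costs
$O(\eps^{-1}\log^{3/2}(1/\bmu))$, which is also optimal unless $\bmu$ is
exponentially small in $\eps^{-2/3}$. The lower bounds hold for all randomized
algorithms in high dimension, already with one objective.
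\end{abstract}

\section{Introduction}

This paper concerns the convex multiobjective problem
\begin{equation}\label{eq:mop}
\min_{x\in\R^n}F(x)=\bigl(f_1(x)+g_1(x),\dots,f_m(x)+g_m(x)\bigr)^T .
\end{equation}
The functions $f_i$ are accessed through smooth convex approximations
$\tf_i(\cdot,\mu)$, with error at most $\kappa\mu$ and $(L/\mu)$-Lipschitz
gradients. The functions $g_i$ are kept inside proximal subproblems. A typical
objective is $\|A_ix-b_i\|_1+\|x\|_1$, whose first term is smoothed.

For one objective, smoothing combined with acceleration goes back to Nesterov
\cite{N05}; axiomatic versions appear in \cite{BT12,C12,WB23}. Tanabe, Fukuda
and Yamashita \cite{TFY19,TFY23} developed proximal gradient methods for
several objectives with smooth $f_i$. Huang \cite{H25} combined the two lines
with the nonmonotone backtracking of \cite{SGB14}, in order to offset the
short steps caused by small $\mu$ and the expense of solving successive
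smoothed problems. That method uses $\mu_k=\mu_0/(k+1)^\sigma$ with
$\sigma\le2$. It stops when
\begin{equation}\label{eq:test}
\ell\,\|p_\ell(x,y,\mu)-y\|<\eps\qquad\text{and}\qquad\mu<\bmu ,
\end{equation}
where $p_\ell$ is the multiobjective proximal gradient map. The analysis in
\cite{H25} bounds a merit function, while the cost of \eqref{eq:test} is
studied experimentally. We ask what this cost must be. The answer involves
\begin{equation}\label{eq:rhoS}
\rho=\frac{\sqrt{\kappa L}}{\eps},\qquad
S=\log_2\Bigl(2+\frac{\Delta}{\kappa\bmu}\Bigr),
\end{equation}
where $\Delta$ bounds the initial optimality gap.

The standard bounds are exponential in $S$. The schedules of \cite{H25} need
$\Omega(\bmu^{-1/2})$ steps merely to reach $\bmu$. For one objective, fixing
$\mu=\bmu$ and using an optimal method for small gradients \cite{KF21} costs
$O(\rho\,2^{S/2})$. The bounds of \cite{DD18,KS22} for related notions of
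nonsmooth stationarity are likewise polynomial in the inverse of the second
tolerance. In practice $\mu$ is often reduced geometrically, a strategy called
continuation \cite{BBC11} or $\eps$-scaling \cite{S19}. Logarithmic guarantees
for it are known under error bounds \cite{XYLY16}, and for optimal transport
by arguments specific to that problem \cite{CCLPR22}.

Our starting point is that the usual smoothings are convex in the pair
$(x,\mu)$. Suppose for a moment that $\tf$ is also twice differentiable. Follow
$\dot x=-\nabla_x\tf(x,\mu)$ while lowering $\mu$ at constant speed,
$\dot\mu=-c$. With $\zeta=(\nabla_x\tf,c)$,
\begin{equation}\label{eq:flow}
\frac{d}{dt}\Bigl(\tfrac12\|\nabla_x\tf\|^2+c\,\partial_\mu\tf\Bigr)
=-\ip{\zeta}{\nabla^2_{(x,\mu)}\tf\,\zeta}\le0 .
\end{equation}
Since $|\partial_\mu\tf|\le\kappa$, the squared gradient norm can grow by at
most $4\kappa c$, however many orders of magnitude $\mu$ crosses. We prove a
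discrete form of \eqref{eq:flow} that allows several composite objectives and
inexact proximal steps.

The contributions are the following.
\begin{enumerate}
\item We give a method that meets \eqref{eq:test} with $O((1+\rho)S)$ oracle
calls for jointly convex smoothings, and with $O((1+\rho)S^{3/2})$ calls for
all smoothings allowed in \cite{H25}. It need not know $\Delta$ or which case
holds. Not knowing $L$ adds only a logarithmic term. Its output $\hat x$
satisfies $F_i(\hat x)\le F_i(x_0)+2\kappa\bmu$ for every $i$.
\item We prove lower bounds of order $\rho S$ and $\min\{\rho S^{3/2},\rho^2\}$
for the two classes. Thus the method is optimal for the first class, and for
the second when $S^{3/2}\le\rho$. In particular, joint convexity, which plays
no role in the classical rate for function values, changes the complexity of
stationarity.
\item We show that coarse levels are necessary. An algorithm that uses only
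levels $\mu\le\bmu$ needs $\Omega(\rho^2)$ calls once
$\Delta/(\kappa\bmu)\ge\rho^2$.
\end{enumerate}

The closest earlier technique is recursive, or accumulative, regularization
\cite{AZ18,F19,LOZ23}, from which we take geometrically shrinking proximal
steps. Foster et al.\ \cite{F19} used it to obtain sample complexities that
are polylogarithmic in the smoothness constant. Those analyses add up the
errors of the stages, whereas \eqref{eq:flow} makes them cancel. For $c=0$,
\eqref{eq:flow} is the classical monotonicity of the residual; see \cite{G91}.
Our lower bounds use chain functions and random rotations
\cite{NY83,WS17,CDHS20,DG20}. Their new ingredient is a chain whose smoothings
hide the finer scales at every level.

Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:sub}
studies the subproblem. The method is stated in Section~\ref{sec:alg}.
Section~\ref{sec:analysis} proves the upper and lower bounds.
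Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} closes with
open questions.

\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean. The symbols $\nabla$ and $\partial$ refer to the variable
$x$. Constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and
$\log^+=\max\{0,\log\}$.

\begin{definition}[Convex smoothing; cf.\ \cite{C12,WB23,H25}]\label{def:sm}
A function $\tf:\R^n\times(0,\infty)\to\R$ is a \emph{$(\kappa,L)$-smoothing}
of a convex function $f:\R^n\to\R$ if
\begin{enumerate}
\item[(i)] $\tf(\cdot,\mu)$ is convex with $(L/\mu)$-Lipschitz gradient;
\item[(ii)] $|\tf(x,\mu)-\tf(x,\mu')|\le\kappa|\mu-\mu'|$, and
$\tf(x,\mu)\to f(x)$ as $\mu\downarrow0$.
\end{enumerate}
It is \emph{jointly convex} if it is convex on $\R^n\times(0,\infty)$.
\end{definition}

Property (ii) gives $|\tf(x,\mu)-f(x)|\le\kappa\mu$. Nesterov's smoothing
$\max_{y\in Y}\{\ip{Ax}{y}-\phi(y)-\mu d(y)\}$ is a maximum of affine functions
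of $(x,\mu)$, so it is jointly convex. This covers Moreau envelopes of
Lipschitz functions, the Huber function, log-sum-exp and $\sqrt{t^2+\mu^2}$.
Convolution smoothings $\mathbb E f(x+\mu\xi)$ are jointly convex too. The
property is preserved by sums and by affine changes of $x$.

We write $\tF_i=\tf_i+g_i$ and use the merit function of \cite{TFY24},
\[
u_0(x)=\sup_z\min_i\,[F_i(x)-F_i(z)].
\]

\begin{assumption}\label{ass}
Each $f_i$ has a $(\kappa,L)$-smoothing $\tf_i$. Each $g_i$ is closed, proper
and convex. The starting point $x_0\in\dom F$ satisfies
$u_0(x_0)\le\Delta<\infty$.
\end{assumption}

A finite $\Delta$ exists as soon as one objective is bounded below.
Assumption~\ref{ass} is in force throughout. An \emph{oracle call} at
$(x,\mu)$ returns $\tf_i(x,\mu)$ and $\nabla\tf_i(x,\mu)$ for all $i$. The map
in \eqref{eq:test} is
\[
p_\ell(x,y,\mu)=\argmin_z\Bigl\{\max_i\bigl[\tf_i(y,\mu)
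+\ip{\nabla\tf_i(y,\mu)}{z-y}+g_i(z)-\tF_i(x,\mu)\bigr]
+\frac\ell2\|z-y\|^2\Bigr\}.
\]
We use a form of the test that does not involve $\ell$.

\begin{definition}\label{def:stat}
A point $x\in\dom F$ is \emph{$(\mu,\eps)$-stationary} if there are weights
$\omega_i\ge0$ with sum one and a vector $v$ with $\|v\|\le\eps$ such that
\begin{equation}\label{eq:stat}
\sum_i\omega_i\bigl[\tF_i(z,\mu)-\tF_i(x,\mu)\bigr]\ge\ip{v}{z-x}
\qquad(z\in\dom F).
\end{equation}
\end{definition}

\begin{proposition}\label{prop:stat}
If $x$ is $(\mu,\eps)$-stationary, then $\ell\|p_\ell(x,x,\mu)-x\|\le\eps$ for
all $\ell>0$, and $\min_i[F_i(x)-F_i(z)]\le\eps\|z-x\|+2\kappa\mu$ for all $z$.
\end{proposition}

\begin{proof}
The second claim follows from \eqref{eq:stat} and the smoothing error. For the
first, apply \eqref{eq:stat} at $x+\tau(z-x)$, use convexity of the $g_i$,
divide by $\tau$ and let $\tau\downarrow0$. This gives
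\[
\psi(z):=\max_i\bigl[\ip{\nabla\tf_i(x,\mu)}{z-x}+g_i(z)-g_i(x)\bigr]
\ge-\eps\|z-x\|.
\]
For $p=p_\ell(x,x,\mu)$, strong convexity gives
$\psi(p)+\ell\|p-x\|^2\le\psi(x)=0$. Hence $\ell\|p-x\|\le\eps$.
\end{proof}

Thus a stationary point for the halved tolerances passes \eqref{eq:test}.
Conversely, if $m=1$ and $g_1=0$, the residual in \eqref{eq:test} equals
$\|\nabla\tf_1(y,\mu)\|$, and the test implies that $y$ is
$(\mu,\eps)$-stationary. Both our upper and our lower bounds therefore apply
to \eqref{eq:test}.

\section{The Smoothed Subproblem and Its Optimality Conditions}\label{sec:sub}

Fix the target level $\bmu$. We measure every objective against its value at
$x_0$ and set
\begin{align*}
\Phi(z,\mu)&=\max_i\bigl[\tF_i(z,\mu)-\tF_i(x_0,\bmu)\bigr],\\
\Phi_y(z,\mu)&=\max_i\bigl[\tf_i(y,\mu)+\ip{\nabla\tf_i(y,\mu)}{z-y}
+g_i(z)-\tF_i(x_0,\bmu)\bigr].
\end{align*}
Both functions are closed and convex in $z$, with domain $\dom F$. Adding a
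strongly convex quadratic to either gives a problem with a unique solution. On
$\dom F$, the function $\Phi$ is $\kappa$-Lipschitz in $\mu$, and
\begin{gather}
\Phi_y(z,\mu)\le\Phi(z,\mu)\le\Phi_y(z,\mu)+\frac{L}{2\mu}\|z-y\|^2,
\label{eq:model}\\
\Phi(x_0,\mu)\le\kappa(\mu-\bmu),\qquad
\Phi(z,\mu)\ge-\Delta-\kappa(\mu+\bmu)\qquad(\mu\ge\bmu).\label{eq:range}
\end{gather}

The first proposition compares subgradients at two levels. It is the only
place in the upper bound where joint convexity is used.

\begin{proposition}\label{prop:mono}
Let $r\in\partial\Phi(p,\mu)$ and $r'\in\partial\Phi(p',\mu')$, where
$\mu\ge\mu'$. Then
\begin{equation}\label{eq:mono1}
\ip{r'-r}{p'-p}\ge-2\kappa(\mu-\mu').
\end{equation}
If all $\tf_i$ are jointly convex, one can assign to each triple $(p,\mu,r)$ a
number $\pi\in[-\kappa,\kappa]$, depending on that triple alone, so that
\begin{equation}\label{eq:mono2}
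\ip{r'-r}{p'-p}\ge-(\pi-\pi')(\mu-\mu').
\end{equation}
\end{proposition}

\begin{proof}
Adding the two subgradient inequalities gives
\[
\ip{r'-r}{p'-p}\ge[\Phi(p,\mu)-\Phi(p,\mu')]-[\Phi(p',\mu)-\Phi(p',\mu')],
\]
which implies \eqref{eq:mono1}. In the second case $\Phi$ is jointly convex.
Put $\chi(\nu)=\inf_z\{\Phi(z,\nu)-\ip{r}{z-p}\}$. Then
$\chi(\mu)=\Phi(p,\mu)$, so $\chi$ is finite, convex and $\kappa$-Lipschitz on
$(0,\infty)$. Any subgradient $\pi$ of $\chi$ at $\mu$ lies in
$[-\kappa,\kappa]$ and satisfies
\[
\Phi(z,\nu)\ge\Phi(p,\mu)+\ip{r}{z-p}+\pi(\nu-\mu)\qquad\text{for all }(z,\nu).
\]
Take $(z,\nu)=(p',\mu')$, exchange the two triples, and add.
\end{proof}

The second proposition turns a small proximal residual into a computable
certificate. For $x\in\R^n$ and $\lambda>0$, define
\begin{equation}\label{eq:cert}
\hat x=p_{1/\lambda}(x_0,x,\bmu),\qquad
\mathcal R=\frac{\|\hat x-x\|}{\lambda}
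+\max_i\|\nabla\tf_i(\hat x,\bmu)-\nabla\tf_i(x,\bmu)\| .
\end{equation}
Note that $\hat x$ minimizes $\Phi_x(\cdot,\bmu)+q$, where
$q=\|\cdot-x\|^2/(2\lambda)$.

\begin{proposition}\label{prop:cert}
The point $\hat x$ is $(\bmu,\mathcal R)$-stationary. If
$\lambda\le\bmu/(2L)$ and $p$ minimizes $\Phi(\cdot,\bmu)+q$, then
\[
\mathcal R\le3\|x-p\|/\lambda,\qquad\Phi(\hat x,\bmu)\le\Phi(p,\bmu)+q(p).
\]
\end{proposition}

\begin{proof}
We omit the argument $\bmu$. With $s=(x-\hat x)/\lambda$, the point $\hat x$
minimizes $\Phi_x-\ip{s}{\cdot}$. It is therefore weakly Pareto optimal on
$\dom F$ for the $m$ convex functions in this maximum, and so it minimizes a
convex combination of them \cite{M99}. For its weights $\omega$ and all
$z\in\dom F$,
\[
\sum_i\omega_i\bigl[\ip{\nabla\tf_i(x)}{z-\hat x}+g_i(z)-g_i(\hat x)\bigr]
\ge\ip{s}{z-\hat x}.
\]
Convexity of the $\tf_i$ now gives \eqref{eq:stat} at $\hat x$ with
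$v=s+\sum_i\omega_i[\nabla\tf_i(\hat x)-\nabla\tf_i(x)]$, and
$\|v\|\le\mathcal R$.

Let $\lambda\le\bmu/(2L)$. Then $\Phi_x\le\Phi\le\Phi_x+q/2$ by
\eqref{eq:model}. Strong convexity of the two problems yields
\begin{align*}
\Phi_x(\hat x)+q(\hat x)+\|\hat x-p\|^2/(2\lambda)&\le\Phi(p)+q(p),\\
\Phi(p)+q(p)+\|\hat x-p\|^2/(2\lambda)&\le\Phi_x(\hat x)+\tfrac32q(\hat x).
\end{align*}
The first line gives the bound on $\Phi(\hat x)$. The sum of the two gives
$\|\hat x-p\|\le\|\hat x-x\|/2$, hence $\|\hat x-x\|\le2\|x-p\|$. Finally,
$\mathcal R\le3\|\hat x-x\|/(2\lambda)$.
\end{proof}

\section{Smoothing Continuation Method with Nonmonotone Backtracking}
\label{sec:alg}

The method takes one inexact proximal step on each smoothing level. The step
approximates the minimizer of
\[
\Psi(z)=\Phi(z,\mu)+\frac{1}{2\lambda}\|z-x\|^2 .
\]
It is computed by Algorithm~\ref{alg:in}, which is the accelerated iteration
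of \cite{SGB14,H25} with the level and the reference values held fixed. Its
subproblem has the same min--max form as $p_\ell$ and, as in \cite{H25}, is
solved exactly. The base estimate $\Lambda$ is a global variable, carried from
each call to the next.

\begin{algorithm}[ht]
\caption{$\mathrm{APG}(x,w,\lambda,\mu)$, with center $x$ and warm start $w$}
\label{alg:in}
\begin{enumerate}
\item Set $z_{-1}=z_0=w$, $t_0=A_0=0$ and $j=0$.
\item Set $\Lambda\leftarrow\Lambda/2$.
\item (Trial.) Set $\ell=\Lambda/\mu$, $t=(1+\sqrt{1+4\ell A_j})/2$,
$y=z_j+\frac{t_j-1}{t}(z_j-z_{j-1})$ and
\[
z^+=\argmin_z\Bigl\{\Phi_y(z,\mu)+\frac1{2\lambda}\|z-x\|^2
+\frac\ell2\|z-y\|^2\Bigr\}.
\]
\item If $\tf_i(z^+,\mu)>\tf_i(y,\mu)+\ip{\nabla\tf_i(y,\mu)}{z^+-y}
+\frac\ell2\|z^+-y\|^2$ for some $i$, set $\Lambda\leftarrow2\Lambda$ and go to
Step 3.
\item (Acceptance.) Set $z_{j+1}=z^+$, $t_{j+1}=t$, $A_{j+1}=t^2/\ell$ and
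$j\leftarrow j+1$. If $A_j\ge36\lambda$, return $z_j$. Otherwise go to Step 2.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:out} first raises $\mu$ until the residual is small. It then
halves $\mu$ and $\lambda$ together, so that $c=\mu/\lambda$ is the speed in
\eqref{eq:flow}. If the residual becomes too large, it restarts at a lower
speed. A \emph{run} is the work done with one value of $c$.

\begin{algorithm}[ht]
\caption{Smoothing continuation}\label{alg:out}
\textbf{Input:} $x_0\in\dom F$ and $\eps,\bmu,\kappa,L_0>0$.
Set $\Lambda=L_0$ and $c=\eps^2/\kappa$.
\begin{enumerate}
\item (Heating.) For $K=0,1,\dots$, compute
\[
\mu_0=2^K\bmu,\quad\lambda_0=\mu_0/c,\quad
x_1=\mathrm{APG}(x_0,x_0,\lambda_0,\mu_0),\quad v_0=(x_0-x_1)/\lambda_0,
\]
and stop at the first $K$ with $\|v_0\|\le7\sqrt{\kappa c}$.
\item (Cooling.) For $k=1,2,\dots$:
\begin{enumerate}
\item Set $\lambda_k=\lambda_{k-1}/2$, $\mu_k=\max\{\mu_{k-1}/2,\bmu\}$ and
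\[
x_{k+1}=\mathrm{APG}(x_k,\,x_k-\lambda_kv_{k-1},\,\lambda_k,\mu_k),\qquad
v_k=(x_k-x_{k+1})/\lambda_k .
\]
\item If $\max\{\|v_{k-1}\|,\|v_k\|\}>\eps/5$, set $c\leftarrow c/4$ and go to
Step 1.
\item If $k\ge K$, compute \eqref{eq:cert} with $(x,\lambda)=(x_k,\lambda_k)$.
If $\mathcal R\le\eps$ and $\Phi(\hat x,\bmu)\le0$, return $\hat x$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

Call an accepted step of Algorithm~\ref{alg:in} \emph{regular} if
$\Lambda\le2L$. The next result follows the standard arguments of
\cite{BT09,SGB14}. It needs no lower bound on $\Lambda$.

\begin{theorem}[Accuracy and cost of the inner solver]\label{thm:inner}
\leavevmode
\begin{enumerate}
\item[(i)] The output $z$ of Algorithm~\ref{alg:in} satisfies
$\|z-p\|\le\|w-p\|/6$, where $p=\argmin\Psi$.
\item[(ii)] Each call makes at most $1+17\sqrt{L\lambda/\mu}$ regular steps.
\item[(iii)] Over all calls, at most $\log_2^+(L_0/L)$ accepted steps are not
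regular. The first $N$ accepted steps use at most $2N+1+\log_2^+(L/L_0)$
trials.
\end{enumerate}
\end{theorem}

\begin{proof}
At an accepted step, the test, strong convexity of the subproblem and
$\Phi_y\le\Phi$ give
\[
\Psi(z_{j+1})\le\Psi(z)+\frac\ell2\bigl(\|z-y\|^2-\|z-z_{j+1}\|^2\bigr)
\qquad\text{for all }z.
\]
Take $z=(1-1/t)z_j+p/t$ and put $w_j=t_jz_j-(t_j-1)z_{j-1}$. We have
$ty-(t-1)z_j=w_j$ and $A_{j+1}(1-1/t)=A_j$. Multiplying by $2A_{j+1}$ gives
\[
2A_{j+1}[\Psi(z_{j+1})-\Psi(p)]+\|w_{j+1}-p\|^2
\le2A_j[\Psi(z_j)-\Psi(p)]+\|w_j-p\|^2 .
\]
For $j=0$ we have $t=1$ and $w_0=w$, and the first term on the right is
absent. Thus $w$ need not lie in $\dom F$. Since $\Psi$ is
$(1/\lambda)$-strongly convex, $\|z_j-p\|^2\le(\lambda/A_j)\|w-p\|^2$. This
proves (i).

Next, $\sqrt{A_{j+1}}=t/\sqrt\ell\ge\sqrt{A_j}+1/(2\sqrt\ell)$. A regular step
therefore increases $\sqrt{A_j}$ by at least $\sqrt{\mu/(8L)}$, and (ii)
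follows from $6\sqrt8<17$.

Every trial with $\Lambda\ge L$ is accepted. Hence the estimate at the $N$th
accepted step satisfies $\Lambda_N\le\max\{2^{-N}L_0,2L\}$. A step with $n'$
trials multiplies $\Lambda$ by $2^{n'-2}$, so the first $N$ steps use
$2N+\log_2(\Lambda_N/L_0)$ trials. These two facts give (iii).
\end{proof}

\section{Complexity Analysis}\label{sec:analysis}

\subsection{Upper bounds via a residual energy}

Fix a run. For each of its indices $k\ge0$, let
\[
p_k=\argmin_z\Bigl\{\Phi(z,\mu_k)+\frac{\|z-x_k\|^2}{2\lambda_k}\Bigr\},\qquad
r_k=\frac{x_k-p_k}{\lambda_k},\qquad
e_k=v_k-r_k=\frac{p_k-x_{k+1}}{\lambda_k}.
\]
Then $r_k\in\partial\Phi(p_k,\mu_k)$. Set $v_{-1}=r_{-1}=e_{-1}=0$.
Theorem~\ref{thm:inner}(i) and the choice of warm start give
\begin{equation}\label{eq:err}
\|e_k\|\le\tfrac16\|v_{k-1}-r_k\|=\tfrac16\|e_{k-1}+r_{k-1}-r_k\|.
\end{equation}

\begin{lemma}\label{lem:heat}
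Heating stops with $K\le2S$ and $\|r_0\|\le8.4\sqrt{\kappa c}$. If $K\ge1$,
then also $\|r_0\|\ge2\sqrt{\kappa c}$.
\end{lemma}

\begin{proof}
At every heating level, \eqref{eq:err} gives
$\frac56\|r_0\|\le\|v_0\|\le\frac76\|r_0\|$. The subgradient inequality and
\eqref{eq:range} give
\begin{equation}\label{eq:first}
\lambda_0\|r_0\|^2\le\Phi(x_0,\mu_0)-\Phi(p_0,\mu_0)\le\Delta+2\kappa\mu_0 .
\end{equation}
Once $\kappa\mu_0\ge\Delta$, we get $\|r_0\|^2\le3\kappa c$, and heating stops.
Hence $K\le S+1\le2S$. The stopping rule gives the upper bound on $\|r_0\|$.

Let $K\ge1$, and let $r'$ be the exact residual at the preceding level
$(\lambda_0/2,\mu_0/2)$. That level was rejected, so
$\|r'\|>6\sqrt{\kappa c}$. Apply \eqref{eq:mono1} at the points
$x_0-\lambda_0r_0$ and $x_0-\lambda_0r'/2$, and divide by $\lambda_0$:
\[
\kappa c\ge\ip{r_0-r'}{r_0-r'/2}=\|r_0-\tfrac34r'\|^2-\tfrac1{16}\|r'\|^2 .
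\]
Therefore $\|r_0\|\ge\|r'\|/2-\sqrt{\kappa c}\ge2\sqrt{\kappa c}$.
\end{proof}

The next theorem is the discrete form of \eqref{eq:flow}. Its dissipation
absorbs the errors of the inner solver, so a fixed relative accuracy suffices
on every level.

\begin{theorem}\label{thm:energy}
Let $M=1$ if all $\tf_i$ are jointly convex, and $M=2S$ otherwise. Put
$\mathcal E_k=\|r_k\|^2+9\|e_k\|^2$. Throughout the run,
\[
\mathcal E_k\le\mathcal E_0+4M\kappa c\qquad\text{and}\qquad
\|v_k\|^2\le104M\kappa c .
\]
\end{theorem}

\begin{proof}
Let $d_k=r_{k+1}-r_k$. Since $\lambda_k=2\lambda_{k+1}$,
\[
p_k-p_{k+1}=\lambda_{k+1}(2e_k+r_{k+1}).
\]
Also, $\mu_k-\mu_{k+1}$ equals $c\lambda_{k+1}$ for $k<K$ and vanishes for
$k\ge K$. Proposition~\ref{prop:mono} therefore gives
\[
\ip{d_k}{r_{k+1}+2e_k}\le c\,\xi_k .
\]
Here $\xi_k=0$ for $k\ge K$. For $k<K$ we take $\xi_k=\pi_k-\pi_{k+1}$ in the
jointly convex case, where $\pi_k$ belongs to $(p_k,\mu_k,r_k)$, and
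$\xi_k=2\kappa$ otherwise. In both cases every sum $\xi_0+\dots+\xi_k$ is at
most $2M\kappa$.

Use $2\ip{d_k}{r_{k+1}}=\|r_{k+1}\|^2-\|r_k\|^2+\|d_k\|^2$ and
$-4\ip{d_k}{e_k}\le\frac12\|d_k\|^2+8\|e_k\|^2$ to obtain
\[
\|r_{k+1}\|^2\le\|r_k\|^2-\tfrac12\|d_k\|^2+8\|e_k\|^2+2c\,\xi_k .
\]
By \eqref{eq:err},
\[
9\|e_{k+1}\|^2\le\tfrac14\|e_k-d_k\|^2\le\tfrac12\|e_k\|^2+\tfrac12\|d_k\|^2 .
\]
Adding gives $\mathcal E_{k+1}\le\mathcal E_k+2c\,\xi_k$, and summing proves
the first claim. By \eqref{eq:err} and Lemma~\ref{lem:heat},
$\mathcal E_0\le\frac54\|r_0\|^2\le89\kappa c$. Finally, Cauchy--Schwarz gives
$\|v_k\|^2\le\frac{10}9\mathcal E_k\le104M\kappa c$.
\end{proof}

We also need to know that the coarse levels do not leave any objective worse
than at the start.

\begin{lemma}\label{lem:descent}
Throughout the run,
$W_k:=\Phi(p_k,\mu_k)+\frac{\lambda_k}2\|r_k\|^2+\kappa(\mu_k-\bmu)\le0$.
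\end{lemma}

\begin{proof}
By \eqref{eq:range} and \eqref{eq:first},
$W_0\le2\kappa(\mu_0-\bmu)-\lambda_0\|r_0\|^2/2$. This is nonpositive for
$K=0$. For $K\ge1$ it is nonpositive by Lemma~\ref{lem:heat}, because
$\mu_0=c\lambda_0$.

Test the problem defining $p_{k+1}$ at $p_k$ and use the Lipschitz bound in
$\mu$. This gives
\[
W_{k+1}\le W_k-\tfrac12\lambda_k\|r_k\|^2+\lambda_k\|e_k\|^2 .
\]
By \eqref{eq:err},
$12\|e_j\|^2\le\|e_{j-1}\|^2+\|r_{j-1}\|^2+\|r_j\|^2$. Multiply by the
decreasing weights $\lambda_j$ and sum to get
$11\sum_{j\le k}\lambda_j\|e_j\|^2\le2\sum_{j\le k}\lambda_j\|r_j\|^2$.
Hence $W_{k+1}\le W_0$.
\end{proof}

\begin{theorem}[Upper bounds]\label{thm:upper}
Under Assumption~\ref{ass}, Algorithm~\ref{alg:out} returns a
$(\bmu,\eps)$-stationary point $\hat x$ with
$\tF_i(\hat x,\bmu)\le\tF_i(x_0,\bmu)$ for all $i$. The number of oracle calls
and subproblems, including rejected trials, is
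\[
\begin{cases}
O\bigl((1+\rho)\,S+|\log(L/L_0)|\bigr)
&\text{if all $\tf_i$ are jointly convex},\\[2pt]
O\bigl((1+\rho)\,S^{3/2}+|\log(L/L_0)|\bigr)&\text{in general}.
\end{cases}
\]
\end{theorem}

\begin{proof}
Any returned point has the stated properties, by Step 2(c) and
Proposition~\ref{prop:cert}.

We claim that a run ends no later than the first $k>K$ with
$\lambda_k\le\bmu/(2L)$. If there is no restart at this $k$, then
\eqref{eq:err} gives
$\frac56\|r_k\|\le\|v_k\|+\frac16\|v_{k-1}\|\le\frac7{30}\eps$, so
$\|r_k\|<\eps/3$. Proposition~\ref{prop:cert} and Lemma~\ref{lem:descent} yield
$\mathcal R<\eps$ and $\Phi(\hat x,\bmu)\le W_k\le0$. The algorithm then
returns.

A run thus has at most $2K+1$ calls with $\lambda/\mu=1/c$. They are followed
by calls with $\lambda/\mu=2^{-j}/c$, where $1\le j\le1+\log_2^+(2L/c)$. By
Theorem~\ref{thm:inner}(ii) and Lemma~\ref{lem:heat}, the run makes
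$O\bigl(S(1+\sqrt{L/c})\bigr)$ regular steps.

Run number $a=0,1,\dots$ has $c=4^{-a}\eps^2/\kappa$, so
$\sqrt{L/c}=2^a\rho$. By Theorem~\ref{thm:energy}, it cannot restart if
$4^a\ge2600M$. Summing over the runs gives $O((1+\rho)S\sqrt M)$ regular steps.
Theorem~\ref{thm:inner}(iii) accounts for the remaining steps and the rejected
trials. Each trial and each certificate uses one subproblem and at most two
oracle calls, and there is at most one certificate per call of
Algorithm~\ref{alg:in}.
\end{proof}

In particular, $F_i(\hat x)\le F_i(x_0)+2\kappa\bmu$ for all $i$. If the level
set defined by these inequalities has diameter $D$, then
Proposition~\ref{prop:stat} also gives $u_0(\hat x)\le\eps D+2\kappa\bmu$.

\subsection{Matching lower bounds}

We take $m=1$, $g_1=0$ and $x_0=0$. Repeating the objective gives the same
bounds for every $m$. An algorithm may be randomized, knows $\kappa,L,\Delta$,
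and may query any pairs $(x,\mu)$. It \emph{succeeds} if it outputs $x$ and
$\mu\le\bmu$ with $\|\nabla\tf(x,\mu)\|\le\eps$. Write
$X=\Delta/(\kappa\bmu)$, and let $P_t$ set all coordinates after the $t$th to
zero.

\begin{definition}\label{def:chain}
Let $\gamma,\delta\in(0,1]$. Let $\tth$ be a $(\kappa_h,L_h)$-smoothing of
$h:\R^Q\to\R$, and put $G=\sqrt{\kappa_hL_h}$. We call $\tth$ a
\emph{$(\gamma,\delta)$-chain of length $Q$} if, for some $\alpha>0$,
\begin{enumerate}
\item[(H1)] $h\ge0$, $h(0)\le1$, and every $\tth(\cdot,\mu)$ is $G$-Lipschitz;
\item[(H2)] $\tth(z,\mu)=\tth(P_tz,\mu)$ whenever $1\le t\le Q$ and
$|z_j|<\alpha$ for all $j\ge t$;
\item[(H3)] $\|\nabla\tth(z,\mu)\|\ge\gamma G$ whenever $|z_Q|<\alpha$ and
$\kappa_h\mu\le\delta$.
\end{enumerate}
\end{definition}

The next lemma adapts the rotation argument of \cite{WS17,CDHS20}, and the
treatment of distant queries in \cite{DG20}, to a whole smoothing family.

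\begin{lemma}\label{lem:rot}
Suppose that a $(\gamma,\delta)$-chain of length $Q$ exists,
$\rho\ge12/\gamma$, and $X\ge1/\delta$. For all large $n$, every algorithm
making fewer than $Q$ calls succeeds with probability at most $1/3$ on some
$(\kappa,L)$-smoothing of a coercive $f:\R^n\to\R$ with
$f(0)-\min f\le\Delta$. This smoothing is jointly convex if the chain is. If
the algorithm queries only levels $\mu\le\bmu$, then \textup{(H2)} is needed
only for $\kappa_h\mu\le\delta$.
\end{lemma}

\begin{proof}
Replacing $\tth$ by $\tth(z/G,\mu/\kappa_h)$, we may assume
$\kappa_h=L_h=1$. Let $U\in\R^{n\times Q}$ have orthonormal columns
$U_1,\dots,U_Q$, and put $R=6+16/\gamma$. Define
\begin{gather*}
a(x,\mu)=\tth(U^Tx,\mu),\qquad b(x,\mu)=2\sqrt{\|x\|^2+\mu^2}+2\mu-R,\\
\tf(x,\mu)=\max_{0\le\theta\le1}\{\theta a+(1-\theta)b+\mu\theta(1-\theta)\}.
\end{gather*}
The maximizer $\theta$ is the projection of $\frac12+\frac{a-b}{2\mu}$ onto
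$[0,1]$, and $\nabla\tf=\theta\nabla a+(1-\theta)\nabla b$. As
$\|\nabla a-\nabla b\|\le3$, this gradient is Lipschitz with constant
$2/\mu+9/(2\mu)$. Thus $\tf$ is a $(5,7)$-smoothing of
$f=\max\{h(U^Tx),2\|x\|-R\}$, and it inherits joint convexity from $\tth$. Also
$f\ge0$ and $f(0)\le1$. If $\|x\|>R+1$, then $a\le1+\mu+\|x\|<b-\mu$, so
$\theta=0$ and $\tf=b$. The same holds with $UP_t$ in place of $U$.

\emph{Large gradients.} Let $\mu\le\delta$, and suppose that $\|x\|>R+1$ or
$|\ip{U_Q}{x}|<\alpha$. We claim that $\|\nabla\tf(x,\mu)\|\ge\gamma/2$. If
$\theta>0$, then $\|x\|\le R+1$, so $\|\nabla a\|\ge\gamma$ by (H3). If
$\theta<1$, then $b>a-\mu\ge-2\mu$. This forces $\|x\|\ge R/2-3=8/\gamma$ and
hence $\|\nabla b\|\ge1$. The claim follows when $\theta\in\{0,1\}$.

For $0<\theta<1$, convexity gives
$\ip{\nabla a}{x}\ge a(x,\mu)-a(0,\mu)\ge-3$. Since $\nabla b$ is a positive
multiple of $x$, the cosine of the angle between $\nabla a$ and $\nabla b$ is
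at least $-3/8>-1/2$. Therefore
\[
\|\nabla\tf\|\ge\tfrac12\bigl(\theta\|\nabla a\|+(1-\theta)\|\nabla b\|\bigr)
\ge\gamma/2 .
\]

\emph{Slow discovery of $U$.} Fix the random seed of the algorithm and draw
$U$ uniformly. Let $x^1,\dots,x^{Q-1}$ be the query points and $x^Q$ the output
in a simulation that answers query $t$ with $UP_t$ in place of $U$. Then $x^t$
depends only on $U_1,\dots,U_{t-1}$. Given these columns, each $U_j$ with
$j\ge t$ is uniform on the unit sphere of their orthogonal complement. By
Markov's inequality,
\[
\Pr\bigl(\|x^t\|\le R+1,\ |\ip{U_j}{x^t}|\ge\alpha\bigr)
\le\frac{(R+1)^2}{\alpha^2(n-Q)}\qquad(j\ge t).
\]
For large $n$, none of these at most $Q^2$ events occurs, with probability at
least $2/3$. In that case every simulated answer is the true one. For
$\|x^t\|\le R+1$ this follows from (H2), which holds on an open set, and
otherwise both answers come from $b$. The true output is then $x^Q$, whose
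gradient has norm at least $\gamma/2$ at all levels $\mu\le\delta$. Averaging
over the seed yields a fixed $U$ for which this bound holds with probability
at least $2/3$.

\emph{Scaling.} Put $\beta=\sqrt{\kappa L/35}/\Delta$. The function
$\Delta\,\tf(\beta x,\kappa\mu/(5\Delta))$ is a $(\kappa,L)$-smoothing with gap
at most $\Delta$. Its levels $\mu\le\bmu$ correspond to levels of $\tf$ below
$\delta$. The gradient bound becomes
$\gamma\sqrt{\kappa L}/(2\sqrt{35})>\eps$.
\end{proof}

Our first chain is a one-sided version of the classical bidiagonal linear
system.

\begin{lemma}\label{lem:chain1}
Let $T\ge2$, $Q\ge2$ and $q=1-1/T$. There is a jointly convex
$\bigl(\frac1{4T},\frac12q^{Q-1}\bigr)$-chain of length $Q$.
\end{lemma}

\begin{proof}
Set $\alpha=q^{Q-1}\sqrt T/(8Q)$ and
\[
\phi_1(z)=1+z_1/\sqrt T,\qquad
\phi_t(z)=z_t-qz_{t-1}-2\alpha\quad(2\le t\le Q).
\]
Let $\phi_+$ be the componentwise positive part, and define
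\[
\tth(z,\mu)=\sqrt{\|\phi_+(z)\|^2+\mu^2}
=\max_{y\ge0,\ \|y\|\le1}\bigl\{\ip{y}{\phi(z)}+\mu\sqrt{1-\|y\|^2}\bigr\}.
\]
The maximand is $\mu$-strongly concave, and the linear part $B$ of $\phi$ has
norm at most $2$. Hence $\tth$ is a jointly convex $(1,4)$-smoothing satisfying
(H1). Under the hypothesis of (H2), $\phi_j<0$ for all $j>t$, both at $z$ and
at $P_tz$. This proves (H2).

If $|z_Q|<\alpha$, telescoping gives
\[
q^{Q-1}\sqrt T\,\phi_1+\sum_{t=2}^Qq^{Q-t}\phi_t
\ge q^{Q-1}\sqrt T-2Q\alpha=\tfrac34q^{Q-1}\sqrt T .
\]
The coefficients on the left are positive and have norm at most $\sqrt{2T}$, so
$\|\phi_+\|\ge q^{Q-1}/2$. For $\mu\le q^{Q-1}/2$, the vector $y=\phi_+/\tth$
therefore has norm at least $1/\sqrt2$. The gradient is $r=B^Ty$. Solving for
$y$ gives
\[
y_1=\sqrt T\sum_{j\ge1}q^{j-1}r_j,\qquad
y_t=\sum_{j\ge t}q^{j-t}r_j\quad(t\ge2).
\]
Both $|y_1|$ and $\|(y_2,\dots,y_Q)\|$ are at most $T\|r\|$. Thus
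$\|r\|\ge1/(2T)$, which is (H3).
\end{proof}

The second chain superposes $J$ chains of different scales on the same
coordinates. Their gradients add up, but their smoothing errors and curvatures
do not.

\begin{lemma}\label{lem:chain2}
For integers $J\ge1$ and $T\ge J^2$, there is a
$\bigl(\frac{\sqrt J}{15T},4^{-J}\bigr)$-chain of length $Q=JT$.
\end{lemma}

\begin{proof}
For $1\le s\le J$ and $1\le t\le Q$, put $b_{st}=2^{-s-t/T}\ge4^{-J}$. Let
$\alpha=4^{-J}/(8T)$ and
\[
h(z)=\sum_{s=1}^J\max\Bigl\{0,\max_t\,(z_t+b_{st})\Bigr\}.
\]
Call $(s,t)$ \emph{visible} at level $\mu$ if $b_{st}\ge4T\mu$, and
\emph{hidden} otherwise. Set
\[
(\beta_{st},\nu_{st})=
\begin{cases}
\bigl(b_{st},\ \min\{b_{st}/(4T),J\mu\}\bigr)&\text{if $(s,t)$ is visible},\\
(-b_{st},\ J\mu)&\text{if $(s,t)$ is hidden},
\end{cases}
\]
and define
\[
H_\mu(z)=\sum_{s=1}^J\ \max_{y\ge0,\ \sum_ty_t\le1}\
\sum_t\Bigl[y_t(z_t+\beta_{st})-\frac{\nu_{st}}2y_t^2\Bigr].
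\]
If $y^s$ is the maximizer in the $s$th summand, then
$\nabla H_\mu=\sum_sy^s$. In particular, $H_\mu$ is convex and $J$-Lipschitz.

\emph{Curvature.} For fixed $t$, the numbers $4T/b_{st}$ of the visible pairs
form a geometric sequence with ratio $2$ and terms at most $1/\mu$. Hence
$\sum_s1/\nu_{st}\le3/\mu$. Let $\eta^s$ be the difference of the maximizers at
$z$ and $z'$. Their optimality conditions and Cauchy--Schwarz give
\[
\Bigl\langle\sum_s\eta^s,z-z'\Bigr\rangle\ge\sum_{s,t}\nu_{st}(\eta^s_t)^2
\ge\frac\mu3\Bigl\|\sum_s\eta^s\Bigr\|^2 .
\]
So $\nabla H_\mu$ is $(3/\mu)$-Lipschitz.

\emph{Error.} Clearly $H_\mu\le h$. For each $s$ whose summand in $h(z)$ is
positive, choose a maximizing index $t(s)$. For two such indices $s<s'$, adding
the two maximality inequalities gives
\[
(2^{-s}-2^{-s'})(2^{-t(s)/T}-2^{-t(s')/T})\ge0 .
\]
Thus $t(s)\le t(s')$ and $b_{s',t(s')}\le b_{s,t(s)}/2$. The numbers
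$b_{s,t(s)}$ of the hidden pairs therefore sum to at most $8T\mu$. In $H_\mu$,
use the $t(s)$th unit vector for these $s$, whether visible or hidden, and
$y=0$ for the remaining $s$. We obtain
\[
0\le h-H_\mu\le16T\mu+J^2\mu/2\le17T\mu .
\]

\emph{Chain property.} Suppose that $|z_j|<\alpha$ for all $j\ge t$. Fix $s$
and $j>t$. If $(s,j)$ is hidden, then $z_j+\beta_{sj}<0$, so $y^s_j=0$. If it
is visible, then so is $(s,t)$, and
$b_{st}-b_{sj}\ge(1-2^{-1/T})b_{st}\ge b_{st}/(2T)$. Moving mass from $j$ to
$t$ then raises the maximand at a rate greater than
\[
\frac{b_{st}}{2T}-\frac{b_{st}}{4T}-2\alpha\ge0 ,
\]
so again $y^s_j=0$. The same argument applies at $P_tz$. Hence
$H_\mu(z)=H_\mu(P_tz)$.

\emph{Gradient.} If $\mu\le4^{-J}/(4T)$, all pairs are visible. If also
$|z_Q|<\alpha$, then $z_Q+b_{sQ}-\nu_{sQ}>0$, so the coordinates of each $y^s$
sum to one. The coordinates of $\nabla H_\mu(z)$ then sum to $J$.

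Finally, let $\tth(z,\mu)=H_\mu(z)$ when $\mu$ is an integer power of $2$, and
interpolate linearly in $\mu$ between consecutive powers. The curvature and
error bounds show that $\tth$ is a $(34T,6)$-smoothing of $h$. Here
$J\le G\le15\sqrt T$, so (H1) holds, and (H2) is preserved by interpolation. If
$34T\mu\le4^{-J}$ and $|z_Q|<\alpha$, the preceding paragraph applies to both
neighboring powers of $2$. The coordinates of $\nabla\tth$ then sum to $J$, so
$\|\nabla\tth\|\ge J/\sqrt Q=\sqrt{J/T}$. This gives (H3).
\end{proof}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\rho\ge180$ and $X=\Delta/(\kappa\bmu)\ge16$. In sufficiently high
dimension, a randomized algorithm that succeeds with probability at least $1/2$
on every instance with parameters $(\kappa,L,\Delta)$ needs
\begin{enumerate}
\item[(i)] $\Omega(\rho S)$ calls for jointly convex smoothings;
\item[(ii)] $\Omega(\min\{\rho S^{3/2},\rho^2\})$ calls for general smoothings;
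\item[(iii)] $\Omega(\min\{\rho^2,X\})$ calls for jointly convex smoothings, if
it queries only levels $\mu\le\bmu$.
\end{enumerate}
\end{theorem}

\begin{proof}
In each case we apply Lemma~\ref{lem:rot}.

(i) Use Lemma~\ref{lem:chain1} with $T=\rho/48$ and
$Q=1+\lfloor T(\log_2X-1)/2\rfloor$. Since $q^T\ge1/4$, we have
$q^{Q-1}/2\ge1/X$, as required. Moreover $Q=\Omega(\rho S)$.

(ii) Use Lemma~\ref{lem:chain2} with
\[
J=\bigl\lfloor\min\{\log_4X,(\rho/180)^{2/3}\}\bigr\rfloor,\qquad
T=\lfloor\rho\sqrt J/180\rfloor .
\]
Then $J\ge1$, $T\ge J^2$, $\rho\ge12/\gamma$ and $X\ge4^J$. The length is
$JT\ge\rho J^{3/2}/360$.

(iii) Take the function $h$ of Lemma~\ref{lem:chain2} with $J=1$, and let
$\tth(\cdot,\mu)$ be its Moreau envelope. This is a jointly convex
$(1,1)$-smoothing satisfying (H1). It equals $H_\mu$ for
$\mu\le\delta:=1/(16T)$. So (H2) holds at these levels, and (H3) holds with
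$\gamma=1/\sqrt T$. Choose $T=\lfloor\min\{\rho^2/144,X/16\}\rfloor$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Robust regression with several data sets}
Let $f_i(x)=\frac1N\|A_ix-b_i\|_1$, where $A_i$ has $N$ rows, and let the $g_i$
be nonnegative regularizers. This includes the robust restoration model of
\cite{H25}. Replacing $|t|$ by $\sqrt{t^2+\mu^2}$ gives jointly convex
smoothings with $\kappa=1$ and $L=\max_i\|A_i\|^2/N$. We may take
$\Delta=\min_iF_i(x_0)$. With $L_0=L$, Theorem~\ref{thm:upper} gives the cost
\[
O\Bigl(\Bigl(1+\frac{\max_i\|A_i\|}{\eps\sqrt N}\Bigr)
\log\Bigl(2+\frac{\Delta}{\bmu}\Bigr)\Bigr).
\]
No condition number or Hoffman constant appears.

\subsection{Entropic optimal transport}
Let $a,b\in\R^N$ be probability vectors, $N\ge2$, and let
$0\le C_{ij}\le C_{\max}$. The dual function
\[
\tf(u,v,\mu)=\mu\log\sum_{i,j}e^{(u_i+v_j-C_{ij})/\mu}-\ip au-\ip bv
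\]
is a jointly convex $(2\log N,2)$-smoothing, and $\Delta=C_{\max}$ is valid at
the origin. Its gradient is $(P\mathbf1-a,P^T\mathbf1-b)$, where $P$ is the
normalized Gibbs matrix. Algorithm~\ref{alg:out} with $L_0=2$ therefore finds a
Gibbs matrix at level $\bmu$ with Euclidean marginal error at most $\eps$ in
\[
O\Bigl(\Bigl(1+\frac{\sqrt{\log N}}{\eps}\Bigr)
\log\Bigl(2+\frac{C_{\max}}{\bmu}\Bigr)\Bigr)
\]
passes over $C$. This is the logarithmic dependence on the regularization that
$\eps$-scaling aims for \cite{S19}. It is obtained here for accelerated
gradient steps, not for Sinkhorn steps.

\section{Conclusions}\label{sec:concl}

For the standard smoothings, each halving of the smoothing parameter costs
$O(1+\sqrt{\kappa L}/\eps)$ oracle calls, however small the parameter already
is, and the resulting total is optimal. The reason is joint convexity in the
variable and the parameter. Under the usual smoothing axioms alone, the optimal
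cost is larger by a factor of order $\sqrt S$ whenever $S^{3/2}\le\rho$. One
algorithm attains both bounds, for any number of objectives.

For general smoothings with $S^{3/2}>\rho$, our results leave a gap between
$\Omega(\rho^2+\rho S)$ and $O(\rho S^{3/2})$. It also remains open whether a
single accelerated loop with geometrically decreasing $\mu$ attains the bound
$O(\rho S)$. We have not optimized the constants or tested the method
numerically.

\end{document}
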